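# A short proof of the outer limit theorem for subdifferentials of finite max-functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be the maximum of finitely many $\mathcal C^1$ functions on $\mathbb R^n$. A theorem of Cánovas, Henrion, López and Parra relates the limits of subgradients of $g$ near a point $\bar x$ to the faces of $\partial g(\bar x)$. We give a short, self-contained proof of it, in the stronger form without affine independence that follows from work of Eberhard, Roshchina and Sang. The proof uses one auxiliary function, the gap between $g$ and a convex combination of its active pieces. This gap is nonnegative everywhere, so a single unconstrained minimization produces the required subgradients. We also reprove the exact formula for affine pieces, and the formula for the calmness modulus of the optimal set mapping of a finite linear program under canonical perturbations.

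## 1. Introduction

Given $f_1,\dots,f_m\in\mathcal C^1(\mathbb R^n)$, let
$$\mathcal F(b):=\{x\in\mathbb R^n: f_i(x)\le b_i,\ i=1,\dots,m\},\qquad b\in\mathbb R^m .$$
Right-hand sides are measured with $\|\cdot\|_\infty$, and points of $\mathbb R^n$ with an arbitrary norm $\|\cdot\|$. We write $d_*$ for the distance given by the dual norm $\|\cdot\|_*$, and $u'v$ for the usual inner product. Our conventions are $\operatorname{conv}\emptyset=\emptyset$, $\operatorname{cone}\emptyset=\{0_n\}$, $d_*(0_n,\emptyset)=+\infty$, $1/0=+\infty$ and $1/(+\infty)=0$.

**Definition.** Let $\mathcal G$ be a set-valued mapping between normed spaces, and let $\bar x\in\mathcal G(\bar p)$. A number $\kappa\ge0$ is a *calmness constant* of $\mathcal G$ at $(\bar p,\bar x)$ if
$$\operatorname{dist}(x,\mathcal G(\bar p))\le\kappa\|p-\bar p\|$$
for all $(p,x)\in\operatorname{gph}\mathcal G$ close enough to $(\bar p,\bar x)$. The *calmness modulus* $\operatorname{clm}\mathcal G(\bar p,\bar x)$ is the infimum of these constants.

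Fix $\bar b$, and put $g_i:=f_i-\bar b_i$ and $g:=\max_i g_i$. The Clarke subdifferential of $g$ is [6, Proposition 2.3.12]
$$\partial g(x)=\operatorname{conv}\{\nabla g_i(x): i\in I(x)\},\qquad I(x):=\{i: g_i(x)=g(x)\}.\tag{1}$$
An outer limit $\limsup_{x\to\bar x}\partial g(x)$ is the set of all limits of sequences $v_k\in\partial g(x_k)$ with $x_k\to\bar x$. The points $x_k$ must satisfy any restriction written under the symbol. The following known result links these sets to calmness. We use it only in Corollary 5.

**Theorem 1** ([9]; [10, Theorem 1]). *If $g(\bar x)=0$, then*
$$\operatorname{clm}\mathcal F(\bar b,\bar x)\le\Big[d_*\Big(0_n,\limsup_{x\to\bar x,\ g(x)>0}\partial g(x)\Big)\Big]^{-1},$$
*with equality when all the $f_i$ are convex.*

## 2. Antecedents and main goals

Fix $\bar x\in\mathbb R^n$ and write $a_i:=\nabla g_i(\bar x)$. Let $\mathcal D(\bar x)$ be the family of sets $D\subset I(\bar x)$ for which some $d\in\mathbb R^n$ satisfies
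$$a_i'd=1\quad(i\in D),\qquad a_i'd<1\quad(i\in I(\bar x)\setminus D).$$
Let $\mathcal D_{AI}(\bar x)$ consist of those members for which the $a_i$, $i\in D$, are affinely independent. Cánovas, Henrion, López and Parra [4, Theorem 3.2] (Theorem 4 in the slides presenting that work) proved that
$$\bigcup_{D\in\mathcal D_{AI}(\bar x)}\operatorname{conv}\{a_i:i\in D\}\subset\limsup_{x\to\bar x,\ g(x)>g(\bar x)}\partial g(x),\tag{2}$$
$$\limsup_{x\to\bar x,\ x\ne\bar x}\partial g(x)\subset\operatorname{bd}\partial g(\bar x).\tag{3}$$
They obtained equality in (3) when each supporting hyperplane of $\partial g(\bar x)$ meets $\{a_i:i\in I(\bar x)\}$ in an affinely independent set.

The closest earlier proof, and the simplest known to us, is due to Eberhard, Roshchina and Sang [7, Lemma 1, Theorem 1 and Corollary 3]. They treat a wider class of functions and replace $\mathcal D_{AI}(\bar x)$ by $\mathcal D(\bar x)$ in (2). Their lemma, combined with (3), also gives equality in (3) unconditionally. Related estimates for error bound moduli are in Li, Meng and Yang [11].

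To approximate a subgradient $v$ in the face exposed by a direction $d$, the authors of [7] subtract from $g$ the affine function $g(\bar x)+v'(x-\bar x)$ and add a quadratic penalty centered at $\bar x+td$. The result need not be bounded below. They therefore minimize it over a ball of radius $\varepsilon t$, exclude minimizers on the boundary by a contradiction argument, and choose a diagonal sequence in $\varepsilon$ and $t$.

We keep their penalty but change the function that is subtracted. Writing $v=\sum_i\lambda_ia_i$ as a convex combination, we subtract the Lagrangian $\sum_i\lambda_ig_i$, which lies below $g$ on the whole space. The ball, the boundary argument and the diagonal sequence then disappear, and one inequality, (9) below, replaces them. The same difference $g-\sum_i\lambda_i g_i$ also proves (3).

Our contribution is this simplification; we do not claim the statements as new. The underlying ideas are classical. Regular subgradients can be described by smooth minorants [12, Proposition 8.5], and moving from an almost minimizer to an almost stationary point is the idea behind the variational principles of Ekeland [8] and of Borwein and Preiss [2]. Neither result is needed here.

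## 3. Outer limits of subdifferentials

In this section $g=\max_{1\le i\le m}g_i$ with $g_i\in\mathcal C^1(\mathbb R^n)$, and $\bar x$ is any point. Outer limits do not depend on the norm, so we use the Euclidean norm $|\cdot|$. For $d\in\mathbb R^n$, define
$$h(d):=\max_{i\in I(\bar x)}a_i'd,\qquad E(d):=\{v\in\partial g(\bar x): v'd=h(d)\}.$$
By (1), $E(d)$ is the convex hull of those $a_i$, $i\in I(\bar x)$, with $a_i'd=h(d)$. Hence
$$\bigcup_{D\in\mathcal D(\bar x)}\operatorname{conv}\{a_i:i\in D\}=\bigcup_{h(d)>0}E(d),\qquad \operatorname{bd}\partial g(\bar x)=\bigcup_{d\ne0_n}E(d).\tag{4}$$
The first identity comes from scaling $d$ so that $h(d)=1$. The second is the supporting hyperplane theorem, and it holds also when $\partial g(\bar x)$ has empty interior.

We need two more elementary facts. By continuity, $I(x)\subset I(\bar x)$ for $x$ near $\bar x$. Expanding the active $g_i$ to first order therefore gives
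$$\frac{g(\bar x+tu)-g(\bar x)}{t}\to h(d)\qquad\text{as } t\downarrow0,\ u\to d.\tag{5}$$
The other fact is Fermat's rule:
$$q\in\mathcal C^1(\mathbb R^n)\ \text{ and }\ x\text{ minimizes }g-q\quad\Longrightarrow\quad\nabla q(x)\in\partial g(x).\tag{6}$$
Indeed, (5) applied at $x$ gives $\nabla q(x)'d\le\max_{w\in\partial g(x)}w'd$ for all $d$, and $\partial g(x)$ is compact and convex.

### The polyhedral case

**Theorem 2** ([4, Theorem 3.1]). *If all the $g_i$ are affine, then*
$$\limsup_{x\to\bar x,\ g(x)>g(\bar x)}\partial g(x)=\bigcup_{D\in\mathcal D(\bar x)}\operatorname{conv}\{a_i:i\in D\}.$$

*Proof.* For $x$ near $\bar x$ we have $g(x)-g(\bar x)=h(x-\bar x)$ and $\partial g(x)=E(x-\bar x)$. Also, $E(td)=E(d)$ for $t>0$. So in every small ball around $\bar x$, the subgradients at points with $g(x)>g(\bar x)$ form exactly the set $\bigcup_{h(d)>0}E(d)$. This finite union of polytopes is closed, so it is the outer limit. Now use (4). ∎

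### The nonlinear differentiable case

Let $\Lambda$ be the set of $\lambda\in\mathbb R^m_+$ with $\sum_i\lambda_i=1$ and $\lambda_i=0$ for $i\notin I(\bar x)$. For $\lambda\in\Lambda$, define the *gap*
$$\psi_\lambda:=g-\sum_i\lambda_ig_i=\sum_i\lambda_i(g-g_i)\ \ge\ 0 .\tag{7}$$
It vanishes at $x$ exactly when $\{i:\lambda_i>0\}\subset I(x)$. In particular $\psi_\lambda(\bar x)=0$, and so (5) gives, with $v=\sum_i\lambda_ia_i$,
$$\frac{\psi_\lambda(\bar x+tu)}{t}\to h(d)-v'd\qquad\text{as } t\downarrow0,\ u\to d.\tag{8}$$

**Proposition 3.** *For $d,v\in\mathbb R^n$, the following are equivalent:*

*(a) $v\in E(d)$;*

*(b) there are $t_k\downarrow0$, $d_k\to d$ and $v_k\in\partial g(\bar x+t_kd_k)$ with $v_k\to v$.*

*Proof.* (a) ⇒ (b). Write $v=\sum_i\lambda_ia_i$ with $\lambda\in\Lambda$. For $t>0$, the function
$$x\mapsto\psi_\lambda(x)+\frac1t\,|x-\bar x-td|^2$$
is continuous, and it is coercive because $\psi_\lambda\ge0$. Let $x_t=\bar x+td_t$ minimize it over $\mathbb R^n$. Comparing its values at $x_t$ and at $\bar x+td$, and using (7) and (8), we get
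$$|d_t-d|^2\le\frac{\psi_\lambda(\bar x+td)}{t}\to h(d)-v'd=0\qquad\text{as }t\downarrow0.\tag{9}$$
By (6),
$$v_t:=\sum_i\lambda_i\nabla g_i(x_t)-2(d_t-d)\in\partial g(x_t).$$
Since $d_t\to d$ and $x_t\to\bar x$, we have $v_t\to v$. Take $t=1/k$.

(b) ⇒ (a). Put $x_k:=\bar x+t_kd_k$. For large $k$ we have $I(x_k)\subset I(\bar x)$, so $v_k=\sum_i\lambda_i^k\nabla g_i(x_k)$ for some $\lambda^k\in\Lambda$ supported in $I(x_k)$. Along a subsequence, $\lambda^k\to\lambda\in\Lambda$, and thus $v=\sum_i\lambda_ia_i\in\partial g(\bar x)$. If $\lambda_i>0$, then $i\in I(x_k)$ for large $k$. Hence $\psi_\lambda(x_k)=0$ for large $k$, and (8) gives $v'd=h(d)$. ∎

The next theorem contains (2), (3) and the equality case of (3).

**Theorem 4.** *Let $g=\max_{1\le i\le m}g_i$ with $g_i\in\mathcal C^1(\mathbb R^n)$, and let $\bar x\in\mathbb R^n$. Then:*

*(i)* $\displaystyle\bigcup_{D\in\mathcal D(\bar x)}\operatorname{conv}\{\nabla g_i(\bar x):i\in D\}\subset\limsup_{x\to\bar x,\ g(x)>g(\bar x)}\partial g(x)$;

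*(ii)* $\displaystyle\limsup_{x\to\bar x,\ x\ne\bar x}\partial g(x)=\operatorname{bd}\partial g(\bar x)$.

*Proof.* Let $v\in E(d)$, and let $x_k=\bar x+t_kd_k$ be the points given by Proposition 3. If $h(d)>0$, then $g(x_k)>g(\bar x)$ for large $k$, by (5). If $d\ne0_n$, then $x_k\ne\bar x$ for large $k$. By (4), this proves (i) and the inclusion "$\supset$" in (ii).

Conversely, let $x_k\to\bar x$ with $x_k\ne\bar x$, and let $v_k\in\partial g(x_k)$ tend to $v$. Along a subsequence, $t_k:=|x_k-\bar x|\downarrow0$ and $(x_k-\bar x)/t_k$ tends to a unit vector $d$. Proposition 3 and (4) give $v\in E(d)\subset\operatorname{bd}\partial g(\bar x)$. ∎

**Remarks.**

1. If $g(x_k)>g(\bar x)$ in the last paragraph, then $h(d)\ge0$ by (5). Thus the outer limit in (i) is contained in the union of the faces $E(d)$ with $d\ne0_n$ and $h(d)\ge0$. This refinement of (3) is also due to [4].
2. Condition (b) says that $v$ is a directional limiting subgradient. Upper estimates like (b) ⇒ (a) belong to the calculus of such subgradients; see [1, Proposition 4.3].

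The calmness estimates of [4] follow at once, with $\mathcal D(\bar x)$ in place of $\mathcal D_{AI}(\bar x)$.

**Corollary 5.** *In the setting of Section 1, assume that $g(\bar x)=0$. Then*
$$\operatorname{clm}\mathcal F(\bar b,\bar x)\le\big[d_*(0_n,\operatorname{bd}\partial g(\bar x))\big]^{-1}.$$
*If the $f_i$ are convex, then also*
$$\operatorname{clm}\mathcal F(\bar b,\bar x)\ge\Big[\min_{D\in\mathcal D(\bar x)}d_*\big(0_n,\operatorname{conv}\{\nabla f_i(\bar x):i\in D\}\big)\Big]^{-1}.$$

*Proof.* By Theorem 4, the outer limit in Theorem 1 contains the union in Theorem 4(i) and is contained in $\operatorname{bd}\partial g(\bar x)$. ∎

**Example.** In Proposition 3 one cannot simply take $d_k=d$, even for convex $g_i$. Let
$$g(x)=\max\{x_1+x_2,\ -x_1+x_2+x_2^2,\ -x_2\},\qquad \bar x=0_2,\qquad d=(0,1).$$
Then $E(d)$ is the segment joining $(1,1)$ and $(-1,1)$. However, $\partial g(td)=\{(-1,1+2t)\}$ for $t>0$, so the ray recovers only one endpoint. The whole segment is recovered along the curve $(t^2/2,t)$, where the first two pieces are both active. Thus an argument confined to rays, such as the one given for [3, Theorem 3.3], does not establish Theorem 4.

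## 4. Optimal set mapping

For completeness we prove the other main result of [4], which is independent of Section 3. Now $f_i(x)=a_i'x$, and
$$\mathcal S(c,b):=\arg\min\{c'x:x\in\mathcal F(b)\},\qquad \|(c,b)\|:=\max\{\|c\|_*,\|b\|_\infty\}.$$
Put $T_b(x):=\{i:a_i'x=b_i\}$ and $K(J):=\operatorname{cone}\{a_i:i\in J\}$. By the Karush–Kuhn–Tucker (KKT) theorem for linear programs, a point $x\in\mathcal F(b)$ lies in $\mathcal S(c,b)$ if and only if $-c\in K(T_b(x))$.

Fix $\bar x\in\mathcal S(\bar c,\bar b)$. Let $\mathcal M$ be the finite, nonempty family of inclusion-minimal sets $D\subset T_{\bar b}(\bar x)$ with $-\bar c\in K(D)$. For $D\in\mathcal M$, define
$$\mathcal L_D(b,e):=\{x\in\mathcal F(b):-a_i'x\le e_i,\ i\in D\},$$
where $(b,e)\in\mathbb R^m\times\mathbb R^D$ is measured with the supremum norm.

**Theorem 6** ([4]). *For every $((\bar c,\bar b),\bar x)\in\operatorname{gph}\mathcal S$,*
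$$\operatorname{clm}\mathcal S((\bar c,\bar b),\bar x)=\max_{D\in\mathcal M}\operatorname{clm}\mathcal L_D((\bar b,-\bar b_D),\bar x).$$

*Proof.* Let $D\in\mathcal M$. By minimality, $-\bar c=\sum_{i\in D}\mu_ia_i$ with every $\mu_i>0$. For $x\in\mathcal F(\bar b)$, the quantity
$$\bar c'(x-\bar x)=\sum_{i\in D}\mu_i(\bar b_i-a_i'x)$$
is a sum of nonnegative terms, and it vanishes exactly when $D\subset T_{\bar b}(x)$. Hence $\mathcal L_D(\bar b,-\bar b_D)=\mathcal S(\bar c,\bar b)$, so all the moduli in the statement measure distances to the same set.

To prove "$\ge$", let $x\in\mathcal L_D(b,e)$, and set
$$\varepsilon:=\|(b,e)-(\bar b,-\bar b_D)\|_\infty,\qquad \tilde b_i:=\max\{a_i'x,\ \bar b_i-\varepsilon\}.\tag{10}$$
Then $x\in\mathcal F(\tilde b)$. Since $a_i'x\le\bar b_i+\varepsilon$ for all $i$, we have $\|\tilde b-\bar b\|_\infty\le\varepsilon$. For $i\in D$ we have $a_i'x\ge-e_i\ge\bar b_i-\varepsilon$, so $D\subset T_{\tilde b}(x)$, and therefore $x\in\mathcal S(\bar c,\tilde b)$. Thus every calmness constant of $\mathcal S$ is one of $\mathcal L_D$.

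To prove "$\le$", let $((c,b),x)\in\operatorname{gph}\mathcal S$ be close to $((\bar c,\bar b),\bar x)$. Then $T_b(x)\subset T_{\bar b}(\bar x)$. The cones $K(J)$ are closed and finite in number, so each one that contains $-c$ also contains $-\bar c$. Hence $-\bar c\in K(T_b(x))$, and $T_b(x)$ contains some $D\in\mathcal M$. This gives $x\in\mathcal L_D(b,-b_D)$, with
$$\|(b,-b_D)-(\bar b,-\bar b_D)\|_\infty\le\|(c,b)-(\bar c,\bar b)\|.$$
Since $\mathcal M$ is finite, a calmness constant common to all the $\mathcal L_D$ is one of $\mathcal S$. ∎

**Remarks.**

1. The argument for "$\le$" is that of Cánovas, Kruger, López, Parra and Théra [5, Theorem 7]. The argument for "$\ge$" follows the plan of [5, Theorem 6], with the truncation (10) replacing the use of Urysohn's lemma.
2. Suppose that $i$ ranges over a compact Hausdorff space, and that $a_i$ and the right-hand sides depend continuously on $i$. Then $\tilde b$ in (10) is continuous, the members of $\mathcal M$ are still finite sets, and the KKT conditions are still sufficient for optimality. The first two paragraphs of the proof therefore give the semi-infinite lower bound of [4]: $\operatorname{clm}\mathcal S\ge\operatorname{clm}\mathcal L_D$ at the nominal points, for each $D\in\mathcal M$.
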